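# Optimal rates for semiparametric estimation of the memory parameter of a hidden Gaussian time series: the cost of a lost sign

Claude

*Autonomous unpublished manuscript*

A stationary Gaussian series with correlations $ck^{\alpha-1}(1+O(k^{-\beta}))$, $0<\alpha<1$, and with spectral density bounded away from zero, is observed through an unknown nontrivial memoryless channel. The channel may be nonlinear, noisy and non-invertible. We find the minimax rate, in probability, for estimating $\alpha$. Over classes with $c\ge 1/\log n$, and up to logarithmic factors, it depends only on whether the channel can distinguish $x$ from $-x$. If it can, or if $\alpha>1/2$, the rate is $n^{-\beta/(2\beta+1)}$, as for direct observation, whatever the Hermite rank; no logarithm is lost here when $c$ is bounded away from zero. If it cannot and $\alpha<1/2$, the exponent drops to $\beta/(2\beta+3-4\alpha)$. The lower bound in this second regime needs the class to admit values of $c$ as small as a constant times $(\log n)^{-1/2}$. It is then sharp up to a constant factor for observation of absolute values. A single estimator, which uses $\beta$ but not the channel, attains all these rates.

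AMS 2020 *subject classifications.* Primary 62M10; secondary 62G20, 62M15, 60G15.

*Key words and phrases.* Long range dependence; Gaussian subordination; Hermite rank; semiparametric models; optimal rates of convergence; lower bounds.

## 1. Introduction.

Let $\{X_t\}$ be a stationary Gaussian series with mean zero, unit variance and autocorrelations

$$\rho(k)=ck^{-D}\big(1+O(k^{-\beta})\big),\quad k\to\infty,\qquad c>0,\ D\in(0,1),\ \beta>0. \tag{1.1}$$

Its memory parameter is $\alpha=1-D$. The fractional differencing parameter is $\alpha/2$ and the Hurst index is $(1+\alpha)/2$. The series itself is hidden. We observe real variables $Y_1,\dots,Y_n$ which are independent given $\{X_t\}$, with

$$P\{Y_t\in\cdot\mid X\}=Q(X_t,\cdot) \tag{1.2}$$

for an unknown Markov kernel $Q$, called the channel. This covers subordinated series $Y_t=G(X_t)$, stochastic volatility models without leverage, and binary or count series driven by a latent Gaussian process. The channel is *nontrivial* if $Q(x,\cdot)$ is not almost everywhere constant in $x$.

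For a directly observed Gaussian series, Giraitis, Robinson and Samarov (1997) proved that the optimal rate for $\alpha$ is $n^{-\beta/(2\beta+1)}$, under the frequency domain counterpart of (1.1). Adaptation to $\beta$ was studied by Giraitis, Robinson and Samarov (2000), and more general remainders by Soulier (2010). Since a channel cannot create information, such lower bounds carry over to (1.2). The question is for which channels they can be attained.

Work on (1.2) has mostly concerned particular estimators. Giraitis and Taqqu (1999) showed that a polynomial transformation can destroy the $\sqrt n$ rate of the Whittle estimator. Hurvich, Moulines and Soulier (2005) corrected the local Whittle estimator for additive noise, and Dalla, Giraitis and Hidalgo (2006) proved its consistency for many nonlinear series. For the Hermite polynomial $Y_t=H_q(X_t)$ with $q\ge2$ and $qD<1$, Clausel, Roueff, Taqqu and Tudor (2014) found that a wavelet estimator based on $m$ coefficients has stochastic error $m^{-D}$ in place of $m^{-1/2}$. Loosveldt and Tudor (2024) recovered asymptotic normality for Hermite processes by using only selected coefficients. This literature is organized around the Hermite rank; see Bai and Taqqu (2018).

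We show that the Hermite rank has no effect on the optimal exponent. Call the channel *symmetric* if $Q(x,\cdot)=Q(-x,\cdot)$ for almost all $x$. Put $s=2$ for a symmetric channel and $s=1$ otherwise, and define

$$r=\begin{cases}\dfrac{\beta}{2\beta+1}, & s=1\ \text{ or }\ \alpha\ge1/2,\\[2mm] \dfrac{\beta}{2\beta+3-4\alpha}, & s=2\ \text{ and }\ \alpha<1/2.\end{cases} \tag{1.3}$$

We work with classes in which the remainder in (1.1) is bounded by a fixed, sufficiently large constant, the spectral density is bounded below, and $c\ge c_*$. For $c_*=1/\log n$ and every nontrivial channel, the minimax rate in probability, locally in $\alpha$, is $n^{-r}$ up to a power of $\log n$. In two situations we obtain the rate up to a constant factor.

- If $s=1$ or $\alpha>1/2$, and $c_*$ is a small constant, the rate is $n^{-r}$.
- If $s=2$, $\alpha<1/2$, $E(X_0^2\mid Y_0)$ is not constant, and $1/\log n\le c_*\le\kappa_0(\log n)^{-1/2}$ for a small constant $\kappa_0$, the rate is $(nc_*^4)^{-r}$.

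For $s=2$, $\alpha<1/2$ and constant $c_*$ we prove the upper bound $n^{-r}$, but not the matching lower bound.

For example, $H_3(X_t)$ has summable covariances when $\alpha<2/3$, and yet it determines $\alpha$ at the same rate as $X_t$ itself. In contrast, for $|X_t|$ with $\beta=2$ the exponent falls from $2/5$ towards $2/7$ as $\alpha$ decreases from $1/2$ to $0$. Exponents that depend on the Hurst index also arise for fractional Brownian motion in additive noise (Gloter and Hoffmann (2007)), where the lower bound comes from a Gaussian experiment. Here the likelihood of $|X_1|,\dots,|X_n|$ is a sum over $2^n$ sign patterns, and bounding its sensitivity to $\rho$ is the main step.

Section 2 gives the lower bounds. Section 3 constructs the estimator. It rests on the fact that a suitable product of finitely many lagged indicators always has rank $s$. The lemmas are proved in Section 4.

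## 2. The lower bound.

Let $\beta>0$, $K\ge2$, $\mathcal D=[D_1,D_2]\subset(0,1)$ and $0<c_*\le1$. The class $F(\beta,K,\mathcal D,c_*)$ consists of the autocorrelation functions $\rho$ such that, for some $D\in\mathcal D$ and $c\in[c_*,K]$,

$$|\rho(k)-ck^{-D}|\le Kck^{-D-\beta},\qquad k\ge1, \tag{2.1}$$

and, for every finitely supported real sequence $\{x_t\}$,

$$\sum_{t,u}x_tx_u\rho(t-u)\ge K^{-1}\sum_t x_t^2. \tag{2.2}$$

Fractional Gaussian noise and stationary invertible ARFIMA processes with long memory belong to such classes with $\beta=2$. We write $\alpha(\rho)=1-D$, and $P_\rho$ for the law of the observations.

**THEOREM 1.** *Let $\beta>0$, $D_0\in(0,1)$ and $\mathcal D_n=[D_0,D_0+1/\log n]$. There are positive constants $K_0,\kappa,\kappa_0$, depending only on $\beta$ and $D_0$, such that for $K\ge K_0$*

$$\liminf_n\ \inf_{\hat\alpha_n}\ \sup_{\rho\in F(\beta,K,\mathcal D_n,c_*)}P_\rho\{|\hat\alpha_n-\alpha(\rho)|\ge\kappa\psi_n/2\}\ge\frac14 \tag{2.3}$$

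*in each of the following cases. The infimum includes estimators that use $Q$.*

*(i) The channel is arbitrary, $c_*\le D_0/2$, and $\psi_n=n^{-\beta/(2\beta+1)}$.*

*(ii) The channel is symmetric, $D_0>1/2$, $\,1/\log n\le c_*\le\kappa_0(\log n)^{-1/2}$, and $\psi_n=(nc_*^4)^{-\beta/(2\beta+4D_0-1)}$.*

*Proof.* Write $D=D_0$. In this proof and in Lemmas 1–3, $C$ denotes constants depending only on $\beta$ and $D$. Put $\sigma=D$ in case (i) and $\sigma=2c_*$ in case (ii), so that $2c_*\le\sigma\le D$ for large $n$. Let $\delta=\psi_n^{1/\beta}$ and $h=\kappa\delta^\beta$, with $\kappa\le1$. Define

$$R_0(k)=\sigma\int_0^1e^{-u|k|}u^{D-1}du,\qquad R_1=R_0+\Delta, \tag{2.4}$$

$$\Delta(k)=\sigma\int_0^\delta\big(e^{-\delta|k|}-e^{-u|k|}\big)u^{D-1}\big(1-(u/\delta)^h\big)du. \tag{2.5}$$

Both $R_0$ and $R_1$ are mixtures of the autocovariances $e^{-u|k|}$. The mixing measure of $R_1$ has density $\sigma u^{D-1}\min(1,u/\delta)^h$ on $(0,1)$, together with an atom at $\delta$. Also $R_0(0)=R_1(0)=\sigma/D$. Our two hypotheses are

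$$\rho_i(k)=\frac{1\{k=0\}+R_i(k)}{1+\sigma/D},\qquad i=0,1.$$

Put $\varrho(k)=(1+|k|)^{-D}$.

**LEMMA 1.** *There is $K_0=K_0(\beta,D)$ such that, for $K\ge K_0$ and large $n$, $\rho_0$ and $\rho_1$ belong to $F(\beta,K,\mathcal D_n,c_*)$, with exponents $D$ and $D+h$. Moreover $0\le R_i\le C\sigma\varrho$, and if $D>1/2$,*

$$\sum_k\Delta(k)^2\varrho(k)^2\le C\sigma^2h^2\delta^{4D-1}.$$

Distances between laws are total variation distances, $\sup_A|P(A)-P'(A)|$.

**LEMMA 2.** *In case (i), for large $n$, the distance between the laws of $(X_1,\dots,X_n)$ under $\rho_0$ and $\rho_1$ is at most $Ch(n\delta)^{1/2}$.*

The next lemma measures what is lost with the signs. It does not use the special form (2.4).

**LEMMA 3.** *For each $D>1/2$ there are $\varepsilon_0>0$ and $C$ with the following property. Let $R_0,R_1$ be any autocovariance functions with $R_0(0)=R_1(0)$ and $|R_i|\le\varepsilon\varrho$, and let $\Delta=R_1-R_0$. Let $X^{(i)}$ be a centred Gaussian vector in $\mathbb R^n$ with covariances $1\{t=u\}+R_i(t-u)$. If $n\ge2$ and $\varepsilon^2\log n\le\varepsilon_0$, the distance between the laws of $(|X^{(i)}_1|,\dots,|X^{(i)}_n|)$, $i=0,1$, is at most*

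$$C\varepsilon\Big(n\sum_k\Delta(k)^2\varrho(k)^2\Big)^{1/2}+\frac Cn. \tag{2.6}$$

In case (i) the data are a randomization of $X_1,\dots,X_n$. By Lemma 2, the distance between $P_{\rho_0}$ and $P_{\rho_1}$ is at most $C\kappa$.

In case (ii) the data are a randomization of $|X_1|,\dots,|X_n|$. The common scale factor $1+\sigma/D$ does not affect the distance, and Lemma 3 applies with $\varepsilon=C\sigma$ if $\kappa_0$ is small. By Lemma 1 the distance is at most

$$C\sigma^2h(n\delta^{4D-1})^{1/2}+C/n\le C\kappa+C/n.$$

In both cases we choose $\kappa$ so that the distance is at most $1/2$ for large $n$. The events $\{|\hat\alpha_n-\alpha(\rho_i)|<h/2\}$, $i=0,1$, are disjoint. Hence the two error probabilities sum to at least $1/2$, which gives (2.3). □

*Remark 2.1.* The perturbation is of the kind introduced by Hall and Welsh (1984) for a probability density and applied by Giraitis, Robinson and Samarov (1997) to a spectral density. We apply it to a mixing density. The atom at $\delta$ keeps the variance fixed. This matters here, because a change of variance could be detected from the marginal law of $Y_t$.

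*Remark 2.2.* Giraitis, Robinson and Samarov (1997, Remark 2.4) proposed the $L_2$ distance between spectra as the natural metric for the Gaussian problem. In (2.6), $\Delta$ is multiplied by the envelope of the covariance. The bound thus has the form of an $L_2$ distance between the spectra of the squared series, although it applies to all statistics of the absolute values.

*Remark 2.3.* The condition $\varepsilon^2\log n\le\varepsilon_0$ is the only reason for the upper restriction on $c_*$ in case (ii). We need about $\log n$ terms of an expansion whose $j$th term is bounded by roughly $(Cj\varepsilon^2)^{j/2}$. We do not know whether (2.6) holds for a small fixed $\varepsilon$.

## 3. Upper bound.

Fix $\beta$, $K$ and $\mathcal D$. Let $1/\log n\le c_*\le1$, where $c_*$ may depend on $n$, and write $F=F(\beta,K,\mathcal D,c_*)$. We estimate $\theta=sD\in[D_1,2D_2]$ and $s$ separately.

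Enumerate as $(T_\nu,y_\nu)$, $\nu\ge1$, all pairs consisting of a nonempty finite set of nonnegative integers and a rational number. Put

$$U_t^\nu=\prod_{u\in T_\nu}1\{Y_{t+u}\le y_\nu\},\qquad 1\le t\le n_\nu=n-\max T_\nu.$$

With $\bar U^\nu$ the sample mean, let

$$\hat\gamma_\nu(k)=\frac1{n_\nu}\sum_{t\le n_\nu-k}\ \prod_{i=0}^1(U^\nu_{t+ik}-\bar U^\nu),\qquad \hat\zeta_\nu(k)=\frac1{n_\nu}\sum_{t\le n_\nu-2k}\ \prod_{i=0}^2(U^\nu_{t+ik}-\bar U^\nu),$$

each set to zero when its sum is empty. We pool these as

$$\hat\gamma=\sum_\nu\omega_\nu\hat\gamma_\nu,\qquad \hat\zeta=\sum_\nu\omega_\nu|\hat\zeta_\nu|,\qquad \omega_\nu=2^{-\nu}/C_\nu.$$

Here $C_\nu\ge1$ are the constants of Lemma 5 below. They do not depend on the channel.

Let $k_n=\lfloor n^{D_1/20}\rfloor$. The preliminary estimates are

$$\tilde\theta=\log_2\frac{\hat\gamma(k_n)}{\hat\gamma(2k_n)},\qquad \hat s=1+1\{\hat\zeta(k_n)>k_n^{-7\tilde\theta/4}\}. \tag{3.1}$$

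We project $\tilde\theta$ onto $[D_1,2D_2]$, and set it equal to $D_1$ if it is undefined. The bandwidth $\hat N$ is the largest power of two not exceeding

$$n^{1/(2\beta+1)}\ \text{ if }\tilde\theta<1,\qquad (nc_*^4)^{1/(2\beta+2\tilde\theta-1)}\ \text{ if }\tilde\theta\ge1.$$

Take a $C^\infty$ probability density $\chi$ which is positive on $(1,2)$ and zero elsewhere. For $N\ge2$ put $\chi_N(k)=\chi(k/N)/\sum_l\chi(l/N)$, and let $\mathcal M(x)=\int\chi(u)u^{-x}du$. Define

$$S_\nu(N)=\sum_k\chi_N(k)\hat\gamma_\nu(k),\qquad S=\sum_\nu\omega_\nu S_\nu.$$

Fix an integer $J\ge(4+2\beta)/D_1$ and set

$$\Pi_\vartheta(z)=(z-1)\prod_{j=1}^{2J}\prod_{l=0}^{J}\big(z-2^{-j\vartheta/2-l}\big)=\sum_{i=0}^{i_0}\pi_i(\vartheta)z^i,\qquad \Psi_N(\vartheta)=\sum_{i=0}^{i_0}\pi_i(\vartheta)S(2^iN). \tag{3.2}$$

Let $\hat\theta$ be the smallest minimizer of $|\Psi_{\hat N}(\vartheta)|$ over $|\vartheta-\tilde\theta|\le1/\log n$. For $n$ large enough that $\hat N\ge2$, our estimator is

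$$\hat\alpha_n=1-\hat\theta/\hat s. \tag{3.3}$$

The filter (3.2) is a Richardson extrapolation, related to the bias reduction of Andrews and Guggenberger (2003). It removes the powers of $k^{-D}$ which the channel puts into the covariance, and in doing so it also removes the long memory of the estimating function. Clausel et al. (2014, Section 5) noticed that weights depending on the unknown parameter could cancel the leading Rosenblatt term of their estimator.

**THEOREM 2.** *For every nontrivial channel there is $b\ge0$, with $b=0$ if $E(H_s(X_0)\mid Y_0)$ is not almost surely zero, such that*

$$\lim_{M\to\infty}\limsup_n\ \sup_{\rho\in F}P_\rho\{|\hat\alpha_n-\alpha(\rho)|>M\psi_n\}=0,$$

*where, with $D$ the exponent of $\rho$,*

*(i) $\psi_n=c_*^{-s-b}\,n^{-\beta/(2\beta+1)}$ if $s=1$ or $D_2<1/2$;*

*(ii) $\psi_n=c_*^{-b}\,(nc_*^4)^{-\beta/(2\beta+4D-1)}$ if $s=2$ and $D_1>1/2$;*

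*(iii) $\psi_n=(\log n)^{b+4}\,n^{-r}$ in all cases, with $r$ as in (1.3).*

*Proof.* All $O_P$ and $o_P$ terms are uniform over $F$. Define

$$\mu_\nu=\frac{d^s}{dz^s}\,E\prod_{u\in T_\nu}Q\big(X_u+z,(-\infty,y_\nu]\big)\Big|_{z=0},\qquad A_\nu=\frac{c^s\mu_\nu^2}{s!}.$$

Such derivatives define the power rank of Ho and Hsing (1997). The first lemma says that some $U^\nu$ has rank exactly $s$.

**LEMMA 4.** *For a nontrivial channel there are a finite set $\mathcal N$ and constants $b\ge0$, $\kappa_1>0$, depending only on $Q,\beta,K,\mathcal D$, such that $\max_{\nu\in\mathcal N}\mu_\nu^2\ge\kappa_1c^b$ for all $\rho\in F$. One may take $b=0$ if $E(H_s(X_0)\mid Y_0)$ is not almost surely zero.*

Put $\eta=\min(\beta,D_1)$, $m=n/N$ and $v_N=N^{-1}\sum_{k=1}^Nk^{-\theta}$.

**LEMMA 5.** *There are constants $C_\nu\ge1$, depending only on $T_\nu,\beta,K,\mathcal D$, such that $A_\nu\le C_\nu$ and the following bounds hold for all channels, all $\rho\in F$ and all $n$.*

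*(a) For $k\in\{k_n,2k_n\}$, $\ E|\hat\gamma_\nu(k)-A_\nu k^{-\theta}|\le C_\nu k^{-\theta-\eta}$. If $s=1$, then $E|\hat\zeta_\nu(k_n)|\le C_\nu k_n^{-2\theta}$. If $s=2$, then*

$$E\big|\hat\zeta_\nu(k_n)-2^{-D}(c\mu_\nu)^3k_n^{-3\theta/2}\big|\le C_\nu k_n^{-3\theta/2-\eta}.$$

*(b) For integers $N\ge2$ with $n^{1/(2\beta+4)}\le N\le n^{1/(2\beta+1)}$, and $0\le i\le i_0$,*

$$E\big|S_\nu(2^iN)-A_\nu\mathcal M(\theta)(2^iN)^{-\theta}\big|\le C_\nu\big(v_Nm^{-1/2}+N^{-\theta}m^{-D/2}+N^{-\theta-\eta}\big).$$

*(c) For the same $N$,*

$$E\Big|\sum_i\pi_i(\theta)S_\nu(2^iN)\Big|\le C_\nu\big(v_Nm^{-1/2}+c^sN^{-\theta-\beta}\big).$$

Since $\sum\omega_\nu C_\nu=1$, these bounds can be summed over $\nu$. By Lemma 4, for some $\kappa_2>0$,

$$A:=\sum_\nu\omega_\nu A_\nu\ge\kappa_2c^{s+b}\ge\kappa_2(\log n)^{-s-b}. \tag{3.4}$$

Part (a) gives $\tilde\theta-\theta=O_P(k_n^{-\eta}/A)=o_P(1/\log n)$. If $s=1$, then $\hat\zeta(k_n)=O_P(k_n^{-2\theta})$. If $s=2$, then by Lemma 4, $k_n^{3\theta/2}\hat\zeta(k_n)$ exceeds a fixed negative power of $\log n$ with probability tending to one. Hence $P_\rho\{\hat s=s\}\to1$ uniformly.

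We may now assume $|\tilde\theta-\theta|\le1/\log n$. Then $\hat N$ lies in a nonrandom set of bounded cardinality, so it suffices to treat each of its elements $N$. Let $N_*=n^{1/(2\beta+\max(1,2\theta-1))}$, so that $N_*^{-\beta}=n^{-r}$. Each such $N$ satisfies

$$C^{-1}c_*^{4/(2\beta+1)}N_*\le N\le CN_*,$$

and lies in the range of Lemma 5(b) for large $n$. As $v_N\le N^{-\min(\theta,1)}(1+\log N)$,

$$N^\theta v_Nm^{-1/2}\le Cn^{-r}\log n,\qquad N^{-\beta}\le Cc_*^{-2}n^{-r}. \tag{3.5}$$

By Lemma 5(b), (3.4) and (3.5), uniformly in $|\vartheta-\theta|\le2/\log n$,

$$\Psi_N'(\vartheta)=A\mathcal M(\theta)N^{-\theta}\Big(\frac{\partial}{\partial\vartheta}\Pi_\vartheta(2^{-\theta})+o_P(1)\Big).$$

Because $0<\theta<2$, exactly one factor of $\Pi_\theta(2^{-\theta})$ vanishes, namely the one with $j=2$, $l=0$. The derivative in brackets is therefore nonzero at $\vartheta=\theta$. By compactness it is bounded away from zero for $\vartheta$ near $\theta$. Since $|\Psi_N(\hat\theta)|\le|\Psi_N(\theta)|$, the mean value theorem and Lemma 5(c) give

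$$\hat\theta-\theta=O_P\Big(\frac{N^\theta v_Nm^{-1/2}+c^sN^{-\beta}}{c^{s+b}}\Big). \tag{3.6}$$

In case (i), $\theta$ stays below and away from $1$. Thus $N^\theta v_N\le C$ and $N\asymp n^{1/(2\beta+1)}$, and (i) follows.

In case (ii), $\theta=2D$ stays above and away from $1$. Thus $v_N\le C/N$ and $N\asymp(nc_*^4)^{1/(2\beta+2\theta-1)}$. It follows that

$$N^\theta v_Nm^{-1/2}\le C(N^{2\theta-1}/n)^{1/2}\le Cc_*^2N^{-\beta},$$

and (3.6) is $O_P(c_*^{-b}N^{-\beta})$. Case (iii) follows from (3.5) and (3.6). □

*Remark 3.1.* On $\mathcal D_n$ the rates at $D$ and at $D_0$ differ by a bounded factor. Thus Theorem 2(i) matches Theorem 1(i) for constant $c_*$, and Theorem 2(ii) matches Theorem 1(ii) when $b=0$. For $c_*=1/\log n$, Theorems 1 and 2(iii) match up to logarithms for every nontrivial channel and every $D_0$, including $D_0=1/2$. These are the three statements made in the Introduction.

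*Remark 3.2.* Let $Y_t=G(X_t)$ have finite variance and Hermite rank $q$, with $qD<1$. Zhang, Lahiri and Nordman (2022) raise the problem of estimating $q$ and $D$ separately. Theorem 2 provides $D$. Let $d_n$ be the difference between the means of the two halves of the sample. By Dobrushin and Major (1979), $n^{qD/2}d_n$ converges in law to a nonzero multiple Wiener integral, which has no atoms. So the integer nearest to $-2\log|d_n|/((1-\hat\alpha_n)\log n)$ equals $q$ with probability tending to one.

*Remark 3.3.* Unlike a local condition at frequency zero, (2.1) restricts the whole spectrum. We use it because a nonlinear channel folds remote frequencies onto zero. The estimator (3.3) is meant to establish attainability. Its filter is long and its constants are large, and we make no claim about its behaviour in samples of moderate size.

## 4. Proof of lemmas.

*Proof of Lemma 1.* Since $\sigma\le D$, (2.2) holds for $K\ge2$. The leading terms of $R_0$ and $R_1$ will be

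$$R_0^*(k)=\sigma\Gamma(D)k^{-D},\qquad R_1^*(k)=\sigma\Gamma(D+h)k^{-D}(k\delta)^{-h}.$$

We have $h\log\delta\to0$ and $\Gamma\ge1$ on $(0,1]$. The corresponding values of $c$ therefore lie in $[\sigma/2,2]$ for large $n$. Also $|R_0(k)-R_0^*(k)|\le\sigma e^{-k}$, which gives (2.1) for $\rho_0$.

From $1-(u/\delta)^h\le h\log(\delta/u)$ we obtain

$$|\Delta(k)|\le\begin{cases}C\sigma h\delta^{D+1}k, & 0\le k\le1/\delta,\\ C\sigma hk^{-D}(1+\log k\delta), & k>1/\delta.\end{cases} \tag{4.1}$$

Summing (4.1) gives the last assertion of the lemma. Since $\Delta\le0$, we also have $0\le R_1\le R_0\le C\sigma\varrho$.

It remains to check (2.1) for $\rho_1$. If $k\delta\le1$, then by (4.1)

$$\frac{|R_1(k)-R_1^*(k)|}{R_1^*(k)}\le Ck^De^{-k}+Ch\Big(1+\log\frac1{k\delta}\Big).$$

If $k\delta>1$, compare the mixing measures. That of $R_1^*$ has density $\sigma u^{D-1}(u/\delta)^h$ on $(0,\infty)$, so the two agree on $(0,\delta)$. The atom at $\delta$ has mass at most $C\sigma h\delta^D$, and $(u/\delta)^h-1\le hu/\delta$ for $u\ge\delta$. Hence

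$$|R_1(k)-R_1^*(k)|\le C\sigma\big(h\delta^De^{-k\delta}+e^{-k}\big),$$

and the relative error is at most $Chk\delta e^{-k\delta}+Cke^{-k}$. In both ranges the relative error is at most $Ck^{-\beta}+Ch(k\delta)^{-\beta}\le Ck^{-\beta}$. □

*Proof of Lemma 2.* Let $\Sigma(g)$ be the $n\times n$ matrix with entries $(2\pi)^{-1}\int_{-\pi}^\pi g(\lambda)e^{i(t-t')\lambda}d\lambda$. For $0<u\le1$, the matrix with entries $e^{-u|t-t'|}$ is $\Sigma(p_u)$, where $p_u(\lambda)\asymp u/(u^2+\lambda^2)$.

For $0\le\tau\le1$, let $\Sigma_\tau$ be the covariance matrix generated by $1\{k=0\}+R_0+\tau\Delta$. The mixing density of $R_0+\tau\Delta$ is at least $\sigma u^{D-1}/2$ on $[1/n,1]$ for large $n$. Put $x=|\lambda|+1/n$. Integrating $p_u(\lambda)$ over $x\le u\le2x$ when $x\le1/2$, and using the white noise term otherwise, we find

$$\Sigma_\tau\ge C^{-1}\Sigma(g),\qquad g(\lambda)=(|\lambda|+1/n)^{D-1}.$$

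Let $B_u=\Sigma_\tau^{-1/2}\Sigma(p_u)\Sigma_\tau^{-1/2}$, a nonnegative definite matrix. For $u\ge1/n$ its spectral norm is at most $C\sup p_u/g\le Cu^{-D}$. By the standard inequality $\Sigma(g)^{-1}\le\Sigma(1/g)$,

$$\operatorname{Tr}B_u\le C\operatorname{Tr}\big(\Sigma(1/g)\Sigma(p_u)\big)=Cn\,E\big[1/g(\lambda_1+\lambda_2)\big].$$

Here $\lambda_1,\lambda_2$ are independent variables on the circle, with the Fejér density of order $n$ and the density $p_u/2\pi$. Their absolute moments of order $1-D$ are $O(n^{D-1})$ and $O(u^{1-D})$. Thus $\operatorname{Tr}B_u\le Cn(u+1/n)^{1-D}$, and the Euclidean norm satisfies

$$\|B_u\|_E\le Cn^{1/2}u^{1/2-D}\quad(u\ge1/n),\qquad \|B_u\|_E\le Cn^D\quad(u<1/n).$$

By (2.5),

$$\Big\|\Sigma_\tau^{-1/2}\frac{d\Sigma_\tau}{d\tau}\Sigma_\tau^{-1/2}\Big\|_E\le Ch\int_0^\delta\big(\|B_u\|_E+\|B_\delta\|_E\big)u^{D-1}\log\frac\delta u\,du\le Ch(n\delta)^{1/2}.$$

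Half the square of the left side is the Fisher information for $\tau$. The total variation distance is at most the integral over $\tau$ of the square root of that information. □

*Proof of Lemma 3.* Fix a measurable $\varphi:[0,\infty)^n\to[0,1]$, and let $W$ be standard normal in $\mathbb R^n$. Absolute values, squares and square roots of vectors are taken coordinatewise. Then $E\varphi(|W+z|)=\Phi(z^2)$, where

$$\Phi(y)=E\Big[\varphi(|W|)\prod_{t=1}^ne^{-y_t/2}\cosh\big(W_t\sqrt{y_t}\big)\Big]$$

is an entire function. Put $\Omega_t=2\,\partial/\partial y_t$. We first show that, with the sum taken over all multi-indices,

$$\sum_{\mathbf j}2^{-|\mathbf j|}\big(\Omega^{\mathbf j}\Phi(y)\big)^2\le1,\qquad y\in[0,\infty)^n. \tag{4.2}$$

Since $e^{-y/2}\cosh(w\sqrt y)=\sum_jH_{2j}(w)y^j/(2j)!$, we have

$$\big(\Omega^{\mathbf j}\Phi(0)\big)^2=\prod_t4^{j_t}\binom{2j_t}{j_t}^{-1}\cdot\Big(E\,\varphi(|W|)\prod_t\frac{H_{2j_t}(W_t)}{\sqrt{(2j_t)!}}\Big)^2.$$

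Bessel's inequality and $\binom{2j}j\ge2^j$ give (4.2) at $y=0$.

For general $y$, recall that $(W_t+\sqrt{y_t})^2$ is a chi-square variable with $1+2P_t$ degrees of freedom, where $P_t$ is Poisson with mean $y_t/2$. Hence, for $y'\ge0$, $(W+\sqrt{y+y'})^2$ has the law of $(W+\sqrt{y'})^2+\xi$, with $\xi\ge0$ independent of $W$ and with a law depending only on $y$. So $y'\mapsto\Phi(y+y')$ has the same form as $\Phi$, with $\varphi(x)$ replaced by $E\varphi(\sqrt{x^2+\xi})\in[0,1]$. This proves (4.2). In particular, every derivative of $\Phi$ is bounded on $[0,\infty)^n$.

A multi-index of order $j$ arises from at most $j!$ sequences $(t_1,\dots,t_j)$. By (4.2) and the Cauchy–Schwarz inequality, every real array $x$ therefore satisfies

$$\Big|\sum_{t_1,\dots,t_j}x(t_1,\dots,t_j)\,\Omega_{t_1}\cdots\Omega_{t_j}\Phi(y)\Big|\le(2j)^{j/2}\|x\|_2. \tag{4.3}$$

Now let $Z$ be centred Gaussian in $\mathbb R^n$ with autocovariance $R=R_0+\tau\Delta$, $0\le\tau\le1$. It suffices to bound the derivative of $E\Phi(Z^2)$ in $\tau$ by (2.6). The Gaussian interpolation formula and $\Delta(0)=0$ give

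$$2\frac d{d\tau}E\Phi(Z^2)=\sum_{t_1,t_2}\Delta(t_1-t_2)\,E\big[Z_{t_1}Z_{t_2}(\Omega_{t_1}\Omega_{t_2}\Phi)(Z^2)\big].$$

For any derivative $\Phi_1$ of $\Phi$, Gaussian integration by parts in $Z_u$ gives

$$E\big[Z_tZ_u\Phi_1(Z^2)\big]=R(u-t)\,E\Phi_1(Z^2)+\sum_{u'}R(u-u')\,E\big[Z_tZ_{u'}(\Omega_{u'}\Phi_1)(Z^2)\big].$$

We iterate this identity, in the spirit of the random walk expansion of Brydges, Fröhlich and Spencer (1982). For $L\ge2$,

$$2\frac d{d\tau}E\Phi(Z^2)=\sum_{j=2}^{L+1}E\sum_{t_1,\dots,t_j}x_j(t_1,\dots,t_j)\,(\Omega_{t_1}\cdots\Omega_{t_j}\Phi)(Z^2), \tag{4.4}$$

where

$$x_j=\Delta(t_1-t_2)\prod_{i=2}^{j-1}R(t_i-t_{i+1})\times\begin{cases}R(t_j-t_1), & j\le L,\\ Z_{t_1}Z_{t_{L+1}}, & j=L+1.\end{cases}$$

Since $2D>1$, there is $C_1$ such that $\sum_k\varrho(k)^2\le C_1$ and $\varrho^2*\varrho^2\le C_1\varrho^2$. This is where the threshold $D=1/2$ enters. Consequently

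$$\|x_j\|_2^2\le\varepsilon^2(C_1\varepsilon^2)^{j-2}\,n\sum_k\Delta(k)^2\varrho(k)^2\quad(j\le L),\qquad \|x_{L+1}\|_2^2\le4n(C_1\varepsilon^2)^L\max_tZ_t^4.$$

Take $L=\lceil3\log n\rceil$, and $\varepsilon_0$ so small that $2(L+1)C_1\varepsilon^2\le e^{-2}$. Apply (4.3) for each fixed value of $Z$. The terms of (4.4) with $j\le L$ contribute at most

$$\varepsilon\Big(n\sum_k\Delta(k)^2\varrho(k)^2\Big)^{1/2}\sum_{j\ge2}2j\,e^{-(j-2)}.$$

As $E\max_tZ_t^2\le n\varepsilon$, the last term contributes at most $2(2n(L+1))^{1/2}e^{-L}n\varepsilon\le C/n$. □

The two remaining proofs share an expansion. By (2.2) we may write $X_t=X_t'+K^{-1/2}W_t$, where $X'$ is stationary Gaussian and $W$ is an independent standard Gaussian white noise. Given $X'$, the $Y_t$ are independent and

$$P\{Y_t\le y\mid X'\}=g_y(X_t'),\qquad g_y(x)=EQ\big(x+K^{-1/2}W_0,(-\infty,y]\big).$$

Each derivative of $g_y$ is bounded by a constant depending only on its order and on $K$. If $s=2$, then $g_y$ is even.

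Let $G_i$ be finitely many smooth functions with bounded derivatives, depending on the values of $X'$ in disjoint finite blocks of times. Let $E_0$ denote expectation when the blocks are made independent, each keeping its own law. Put $\mathcal L=\sum\rho(u-u')\partial_u\partial_{u'}$, summed over unordered pairs of times in different blocks, and let $\bar\rho$ be the largest $|\rho(u-u')|$ over these pairs. Then for every fixed $L\ge1$

$$E\prod_iG_i=\sum_{l<L}\frac1{l!}\,E_0\,\mathcal L^l\prod_iG_i+O(\bar\rho^L). \tag{4.5}$$

Indeed, multiply all covariances between blocks by $\tau\in[0,1]$. By Gaussian interpolation, the $l$th derivative of the expectation in $\tau$ is the expectation of $\mathcal L^l\prod G_i$, so (4.5) is Taylor's formula. The constant in the remainder depends only on $L$, the number of times involved, and the bounds on the functions and their derivatives.

*Proof of Lemma 4.* For rational $y$ put $\bar g=g_y-Eg_y(X_0')$ and $a_j=E\bar g^{(j)}(X_0')$. Then $a_0=0$, and $a_j=E[1\{Y_0\le y\}H_j(X_0)]$ for $j\ge1$. These Hermite coefficients do not depend on $\rho$.

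If $E(H_s(X_0)\mid Y_0)$ is not almost surely zero, then $a_s\ne0$ for some rational $y$. The pair $(\{0\},y)$ has $\mu_\nu=a_s$, which proves the last assertion.

In general, choose a rational $y$ such that $x\mapsto Q(x,(-\infty,y])$ is not almost everywhere even if $s=1$, and not almost everywhere constant if $s=2$. For integers $M$ and $\ell$ to be chosen, consider

$$\mu=\frac{d^s}{dz^s}\,E\prod_{i=1}^M\bar g(X'_{i\ell}+z)\Big|_{z=0}.$$

Expanding the product shows that $|\mu|\le2^M\max_{\nu\in\mathcal N}|\mu_\nu|$, where $\mathcal N$ indexes the pairs $(T,y)$ with $T\subset\{\ell,2\ell,\dots,M\ell\}$.

Put $\xi=c\ell^{-D}$. If $K\ell^{-\beta}\le1/2$, all covariances between these $M$ points lie in $[\xi/(2M),2\xi]$. We expand $\mu$ by (4.5), with one-point blocks. We claim that, for a suitable $M$, there are nonzero terms and those of the lowest order $l_0$ all have the same sign.

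For $s=2$ take $M=2$, and let $q$ be the least index with $a_q\ne0$. The term of order $l$ is $2(a_la_{l+2}+a_{l+1}^2)\rho(\ell)^l/l!$. It vanishes for $l<q-1$ and is positive for $l=q-1$.

For $s=1$, let $q_1$ be the least odd index and $q_2$ the least even index with a nonzero coefficient. We allow $q_2=\infty$. Take $M=q_1+2$, which is odd. A term of order $l$ corresponds to a loopless multigraph with $l$ edges on the $M$ points, one point being marked by the derivative in $z$. It is a positive multiple of $\prod_ia_{d_i}$, where $d_i$ is the degree of point $i$, increased by one at the marked point. Thus $\sum d_i=2l+1$ is odd.

Among index vectors with odd sum and $\prod a_{d_i}\ne0$, the sum is minimized only by

$$(q_1,\dots,q_1)\ \text{ if }q_1<q_2,\qquad\text{the permutations of }(q_1,q_2,\dots,q_2)\ \text{ if }q_2<q_1.$$

All the corresponding terms have the same sign. They do occur. A sequence of nonnegative integers is the degree sequence of a loopless multigraph when its sum is even and its largest entry does not exceed the sum of the others (Hakimi (1962)). Both $(q_1-1,q_1,\dots,q_1)$ and $(q_1-1,q_2,\dots,q_2)$ satisfy this condition. The claim is proved.

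Hence $|\mu|\ge\kappa'\xi^{l_0}-C\xi^{l_0+1}$, with $\kappa'>0$ and $C$ depending only on $Q$ and $K$. Since $\xi\le K\ell^{-D_1}$, we can fix $\ell$ so that $|\mu|\ge\frac12\kappa'(c/\ell)^{l_0}$ throughout $F$. The lemma follows with $b=2l_0$. □

*Proof of Lemma 5.* Fix $\nu$ and drop it from the notation. Let $p=\max T_\nu$. Constants may depend on $p,\beta,K,\mathcal D$ only. The number $A=A_\nu$ is bounded because the derivatives of $g_y$ are. All the statistics are bounded, and all the claimed bounds exceed a fixed negative power of $n$. It is therefore enough to consider large $n$, and we write $n$ for $n_\nu$.

Put $V_t=U_t-EU_t$ and $\gamma(k)=EV_0V_k$. Then $E(V_t\mid X')=g(X'_t,\dots,X'_{t+p})$ for a smooth $g$. All derivatives of $g$ of order less than $s$ have mean zero: for order zero by centring, and for order one, when $s=2$, because $g$ is even.

Take two, three or four times $t_i$ at mutual distances at least $k>2p$. By (4.5),

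$$E\prod_iV_{t_i}=\sum_{\mathcal G}\kappa_{\mathcal G}\prod_{e\in\mathcal G}\rho\big(t_{i(e)}-t_{j(e)}+o_e\big)+O\big((ck^{-D})^J\big). \tag{4.6}$$

The sum runs over finitely many diagrams $\mathcal G$ with fewer than $J$ edges. An edge $e$ joins distinct vertices $i(e),j(e)$ and carries an integer offset $|o_e|\le p$. Every vertex has degree at least $s$. The coefficients $\kappa_{\mathcal G}$ are bounded and do not depend on the $t_i$. By the choice of $J$, the remainder is $O(c^{2s}k^{-2\theta-2\beta})$.

*Part (a).* With two vertices, the diagrams with fewest edges have $s$ edges, and they give

$$\gamma(k)=Ak^{-\theta}+O(k^{-\theta-\eta}). \tag{4.7}$$

With three vertices and $s=1$ there are at least two edges, so $EV_0V_kV_{2k}=O(k^{-2\theta})$. With three vertices and $s=2$ the smallest diagrams are triangles, and

$$EV_0V_kV_{2k}=2^{-D}(c\mu)^3k^{-3D}+O(k^{-3D-\eta}).$$

By (4.5) with $L=1$, two translates by $d\ge Ck_n$ of any of the products $V_0$, $V_0V_k$, $V_0V_kV_{2k}$ have covariance $O(d^{-D})$. Their sample averages therefore have variance $O(k_n/n+n^{-D})$. So $\hat\gamma(k)$ and $\hat\zeta(k)$ differ from the population moments by $O(n^{-D_1/4})=O(k_n^{-5})$ in $L_1$. This is smaller than each bound in (a).

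*Parts (b) and (c): centring and bias.* Both statistics have the form $\sum_kw(k)\hat\gamma(k)$, where $w=O(1/N)$ is supported in $[N,\Lambda N]$ and $\Lambda=2^{i_0+1}$. In (b), $w=\chi_{2^iN}$. In (c), $w=\sum_i\pi_i(\theta)\chi_{2^iN}$.

Since $\chi$ is smooth, Poisson summation gives $\sum_k\chi_N(k)k^{-x}=N^{-x}(\mathcal M(x)+O(N^{-J}))$, uniformly for bounded $x$. For either value of $s$, $\Pi_\theta$ vanishes at $1$ and at $2^{-jD-l}$ for $1\le j\le J$, $0\le l\le J$. Expanding in powers of $1/k$, we see that the weights in (c) satisfy

$$\sum_kw(k)=0,\qquad \sum_kw(k)\prod_{i=1}^j(k+o_i)^{-D}=O(N^{-jD-J}),\quad 1\le j\le J,\ |o_i|\le p. \tag{4.8}$$

Let $\gamma^\circ(k)=n^{-1}\sum_{t\le n-k}V_tV_{t+k}$, and let $\bar V$ be the sample mean of the $V_t$. Then

$$\hat\gamma(k)=\gamma^\circ(k)-\bar V^2+\frac{\bar V}n\Big(\sum_{t\le k}V_t+\sum_{t>n-k}V_t\Big)-\frac kn\bar V^2.$$

By (4.7), $E\bar V^2\le Cv_n\le Cv_N$, and the last two terms are $O(v_N/m)$ in $L_1$. The term $\bar V^2$ cancels in (c). In (b) it is admissible because $v_n\le v_N/m+CN^{-\theta}m^{-D}$. So we may replace $\hat\gamma$ by $\gamma^\circ$.

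We have $E\gamma^\circ(k)=\gamma(k)+O(N^{-\theta}/m)$, and $v_N\ge N^{-\theta}$. The mean in (b) is now given by (4.7). For (c), write

$$\rho(k)=\rho_*(k)(1+\epsilon(k)),\qquad \rho_*(k)=c|k|^{-D},\qquad |\epsilon(k)|\le K|k|^{-\beta}. \tag{4.9}$$

Then (4.6) and (4.8) give $\sum_kw(k)\gamma(k)=O(c^sN^{-\theta-\beta})$.

It remains to bound the variance

$$n^{-2}\sum_{1\le t_1,\dots,t_4\le n}w(t_2-t_1)\,w(t_4-t_3)\operatorname{Cov}(V_{t_1}V_{t_2},V_{t_3}V_{t_4}). \tag{4.10}$$

*Terms with $|t_1-t_3|<4\Lambda N$.* Here all distances are $O(N)$, so $\varrho_{ij}:=(1+|t_i-t_j|)^{-D}\ge C^{-1}N^{-D}$. We show that

$$|\operatorname{Cov}(V_{t_1}V_{t_2},V_{t_3}V_{t_4})|\le C(\varrho_{13}\varrho_{24})^s+C(\varrho_{14}\varrho_{23})^s. \tag{4.11}$$

The product of the two means is $O(N^{-2\theta})$ and obeys this bound. For the fourth moment, note that $t_2-t_1\ge N$ and $t_4-t_3\ge N$. The pairs at distance less than $N/2$ are therefore all contained in one of the matchings $\{13,24\}$, $\{14,23\}$. Suppose it is the first.

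Apply (4.5) with $L=2s$ to $G_1=E(V_{t_1}V_{t_3}\mid X')$ and $G_2=E(V_{t_2}V_{t_4}\mid X')$. The remainder is $O(N^{-2\theta})$. A term of order $l<2s$ is at most

$$CN^{-lD}\,|E\partial^lG_1|\,|E\partial^lG_2|,$$

where $\partial^l$ denotes a partial derivative of order $l$.

We have $|E\partial^lG_1|\le C\varrho_{13}^{s-l/2}$. This is trivial if $|t_1-t_3|\le2p$. Otherwise $G_1$ is a product of two copies of $g$ on disjoint blocks, one of which receives at most $l/2$ derivatives. In the expansion (4.5) of $E\partial^lG_1$, all terms of order below $s-l/2$ then vanish. The same argument applies to $G_2$. Since $N^{-lD}\le C(\varrho_{13}\varrho_{24})^{l/2}$, (4.11) follows.

Summing (4.11), these terms contribute at most $Cn^{-2}N^{-2}\cdot nN\cdot(Nv_N)^2=Cv_N^2/m$ to (4.10).

*Terms with $|t_1-t_3|\ge4\Lambda N$.* Apply (4.6) to the fourth moment. The product of the two means has the same expansion, with the covariances between $\{1,2\}$ and $\{3,4\}$ set to zero. Up to $O(c^{2s}N^{-2\theta-2\beta})$, the covariance in (4.10) is thus a sum over diagrams with at least $2s$ edges, at least one of which joins $\{1,2\}$ to $\{3,4\}$. If the two pairs are at distance $d$, each such diagram is

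$$O\big(c^{2s}N^{-2\theta}(N/d)^D\big). \tag{4.12}$$

Summing over $d$ gives $O(N^{-2\theta}m^{-D})$, which completes the proof of (b).

For (c) we use cancellation. By (4.9), the product attached to a diagram equals

$$\prod_e\rho_*(\cdot)\,\Big(1+\sum_e\epsilon(\cdot)+O(N^{-2\beta})\Big),$$

with the arguments shown in (4.6). The $O$ term contributes $O(c^{2s}N^{-2\theta-2\beta})$ to (4.10). Each of the other terms carries a factor $\epsilon$ on at most one edge. Choose a vertex $i$ not on that edge. Let $i'$ be its partner in $\{1,2\}$ or $\{3,4\}$, let $i''$ be a vertex of the other pair, and put $d=|t_{i'}-t_{i''}|$.

Change the range of summation so that $t_i$ is unrestricted, the other three times lie in $[1,n]$, and $d\ge4\Lambda N$. This adds or removes $O(nN^3)$ quadruples of nonzero weight, in all of which the mutual distances are at least $N$. It alters (4.10) by $O(N^{-2\theta}/m)$.

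Now sum over $k=|t_i-t_{i'}|$, keeping the other three times fixed. The factor $\epsilon$ does not depend on $k$. The edges between $i$ and $i'$ give a product of the form treated in (4.8), possibly empty. The product over the remaining edges is a constant times $1+O(N/d)$. By (4.8) and (4.12), the sum over $k$, including the weight $w(k)$, is

$$O\big(c^{2s}N^{-2\theta}(N/d)^D\,(N/d+N^{-J})\big).$$

Since $\sum_{d\ge N}(N/d)^{1+D}\le CN$ and $J\ge2\beta$, summation over the other three times gives $O(N^{-2\theta}/m+c^{2s}N^{-2\theta-2\beta})$.

Altogether, (4.10) is $O(v_N^2/m+c^{2s}N^{-2\theta-2\beta})$ for the weights in (c), which proves (c). □

## References.

Andrews, D. W. K. and Guggenberger, P. (2003). A bias-reduced log-periodogram regression estimator for the long-memory parameter. *Econometrica* **71** 675–712.

Bai, S. and Taqqu, M. S. (2018). How the instability of ranks under long memory affects large-sample inference. *Statist. Sci.* **33** 96–116.

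Brydges, D., Fröhlich, J. and Spencer, T. (1982). The random walk representation of classical spin systems and correlation inequalities. *Comm. Math. Phys.* **83** 123–150.

Clausel, M., Roueff, F., Taqqu, M. S. and Tudor, C. (2014). Wavelet estimation of the long memory parameter for Hermite polynomial of Gaussian processes. *ESAIM Probab. Stat.* **18** 42–76.

Dalla, V., Giraitis, L. and Hidalgo, J. (2006). Consistent estimation of the memory parameter for nonlinear time series. *J. Time Ser. Anal.* **27** 211–251.

Dobrushin, R. L. and Major, P. (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. *Z. Wahrsch. Verw. Gebiete* **50** 27–52.

Giraitis, L., Robinson, P. M. and Samarov, A. (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. *J. Time Ser. Anal.* **18** 49–60.

Giraitis, L., Robinson, P. M. and Samarov, A. (2000). Adaptive semiparametric estimation of the memory parameter. *J. Multivariate Anal.* **72** 183–207.

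Giraitis, L. and Taqqu, M. S. (1999). Whittle estimator for finite-variance non-Gaussian time series with long memory. *Ann. Statist.* **27** 178–203.

Gloter, A. and Hoffmann, M. (2007). Estimation of the Hurst parameter from discrete noisy data. *Ann. Statist.* **35** 1947–1974.

Hakimi, S. L. (1962). On realizability of a set of integers as degrees of the vertices of a linear graph. I. *J. Soc. Indust. Appl. Math.* **10** 496–506.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* **12** 1079–1084.

Ho, H.-C. and Hsing, T. (1997). Limit theorems for functionals of moving averages. *Ann. Probab.* **25** 1636–1669.

Hurvich, C. M., Moulines, E. and Soulier, P. (2005). Estimating long memory in volatility. *Econometrica* **73** 1283–1328.

Loosveldt, L. and Tudor, C. A. (2024). Modified wavelet variation for the Hermite processes. arXiv:2403.05140.

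Soulier, P. (2010). Best attainable rates of convergence for the estimation of the memory parameter. In *Dependence in Probability and Statistics*, Lecture Notes in Statistics **200**. Springer. arXiv:0906.0180.

Zhang, Q., Lahiri, S. N. and Nordman, D. J. (2022). On optimal block resampling for Gaussian-subordinated long-range dependent processes. arXiv:2208.01713.
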